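Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Order of Second-Order Multiplier Methods at Degenerate Minimizers

**Abstract.** We determine what becomes of the quadratic error estimate for Newton-type multiplier updates when the reduced Hessian is singular. The constraint gradients are assumed independent and the augmented Lagrangian locally convex. Suppose that the data have Lipschitz third derivatives and that the cost grows with order $r$ on the feasible set. Then, for a large penalty parameter and sufficiently accurate minimizations, an update that discards the small eigenvalues of the Hessian has order $\min\{2,(r+2)/(r-1)\}$. In particular, it is quadratic under quartic growth, where the exact Newton update may be only linear. For $r\ge 4$, no deterministic method that uses bounded penalty parameters, and sees the problem only near exact minimizers of the augmented Lagrangians, can guarantee a higher order.

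**Key Words.** Multiplier methods, degenerate minimizers, order of convergence, lower bounds.

## 1. Problem Formulation and Main Results

We deal with the problem

$$\text{minimize } f(x),\qquad \text{subject to } h(x)=0, \tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$, and with its augmented Lagrangian

$$L_c(x,y)=f(x)+y'h(x)+\tfrac12c|h(x)|^2. \tag{2}$$

Throughout, a prime marks a transpose, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\nabla$ acts on $x$. The matrix $\nabla h$ is $n\times m$. For a triple $(x,y,c)$, we write

$$a=\nabla L_c(x,y),\qquad B=\nabla^2L_c(x,y),\qquad N=\nabla h(x).$$

The second-order multiplier method finds an approximate minimizer $x$ of $L_c(\cdot,y)$ and replaces $y$ by

$$y^+=y+(N'B^{-1}N)^{-1}[h(x)-N'B^{-1}a]. \tag{3}$$

Let $x^*$ be a solution with multiplier $y^*$. Assuming Lipschitz Hessians, independent constraint gradients, and the second-order sufficient condition, Bertsekas (Ref. 1) proved that

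$$|y^+-y^*|\le M|y-y^*|^2/c^2 \tag{4}$$

for all $y$ in a given bounded set and all large $c$. His proof identifies (3) with a first-order update followed by a Newton step on the optimality conditions.

If the second-order sufficient condition fails, the Newton system is singular at the solution, and only linear convergence is to be expected of Newton's method (Ref. 2). However, (4) concerns the multiplier alone, and the multiplier is still unique. We therefore ask how flat the minimum may be before an estimate like (4) becomes impossible, and what the best exponent is beyond that point.

We say that a function is of *class* $3$ if its Hessian is Lipschitz continuous. It is of *class* $s$, where $3<s\le4$, if its third derivatives are Hölder continuous with exponent $s-3$.

**Assumption 1.1.** For some $s\in[3,4]$, the functions $f$ and $h$ are of class $s$ near $x^*$. The matrix $\nabla h(x^*)$ has rank $m$, and

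$$h(x^*)=0,\qquad \nabla f(x^*)+\nabla h(x^*)y^*=0.$$

For some $\underline c\ge0$, the matrix $\nabla^2L_{\underline c}(x,y)$ is positive semidefinite for all $(x,y)$ near $(x^*,y^*)$.

The last requirement is the local convexity studied by Rockafellar (Ref. 3) under the name of variational sufficiency. It follows from the second-order sufficient condition. It also holds whenever $f$ is convex and each $h_i$ is either affine, or convex with a positive multiplier. It implies that $x^*$ is a local minimizer, not necessarily an isolated one.

Let $S$ be the set of feasible points with cost $f(x^*)$ in a small closed ball around $x^*$. We speak of *growth of order* $r\ge2$ if, for some $\alpha>0$,

$$f(x)\ge f(x^*)+\alpha\operatorname{dist}(x,S)^r\qquad\text{for all feasible } x \text{ near } x^*. \tag{5}$$

The answer to our question is the exponent

$$\theta=\min\left\{2,\ \frac{r+s-2}{r-1}\right\}, \tag{6}$$

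which equals $2$ exactly when $r\le s$.

The update (3) does not attain this exponent in general, and we modify it as follows. Let $\mu$ be the smallest positive eigenvalue of the reduced Hessian $Z'\nabla^2L_0(x^*,y^*)Z$, where the columns of $Z$ form an orthonormal basis of the null space of $\nabla h(x^*)'$. If there is no such eigenvalue, let $\mu=\infty$. Fix a threshold $\tau\in(0,\mu)$. If $B$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$, put

$$B^\#=\sum_{\lambda_i>\tau}\lambda_i^{-1}v_iv_i',\qquad P=B^\#B,\qquad Q=I-P.$$

The *truncated update* is

$$\hat y=y+(N'B^\#N)^{-1}[h(x)-N'B^\#a], \tag{7}$$

and the minimization is stopped when

$$|a|\le\delta|h(x)|,\qquad |Qa|\le\delta|h(x)|^2. \tag{8}$$

The first test is the relative test of Ref. 1. The second involves only the discarded directions.

Second-order multiplier methods have been extended to conic programs by Chen, Zhu, and Zhao (Ref. 4), who assume a strong second-order sufficient condition. For convex problems, the first-order method converges linearly under a dual growth condition, and superlinearly if $c\to\infty$ (Ref. 5). For regularized Newton methods at degenerate solutions, Lee and Wright (Ref. 6) obtain superlinear convergence under error bounds that correspond to $r<3$. Truncated pseudoinverses are a familiar device, and they give quadratic convergence when the null space of the Jacobian is tangent to a manifold of solutions (Ref. 7). None of these results gives a quadratic estimate at an isolated degenerate minimizer. To our knowledge, the exponent (6) and its optimality are new.

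**Proposition 1.1.** Let Assumption 1.1 hold, and let $\delta\ge0$ and $\tau\in(0,\mu)$ be given. There are positive scalars $\epsilon$, $c^*$, $M$ with the following properties, in which $e=|y-y^*|/c$.

(a) Suppose that $c\ge c^*$, $y\in R^m$, $|x-x^*|\le\epsilon$, and (8) holds. Then $N'B^\#N$ is invertible, and

$$|h(x)|\le Me,\qquad |y+ch(x)-y^*|\le Me, \tag{9}$$

$$|\hat y-y^*|\le M\left[e^2+\operatorname{dist}(x,S)^{(s-1)/2}e\right]. \tag{10}$$

Moreover, $\operatorname{dist}(x,S)\to0$ as $e\to0$, uniformly over such triples.

(b) If (5) also holds, then the same triples satisfy

$$\operatorname{dist}(x,S)\le Me^{\min\{1,\,2/(r-1)\}}, \tag{11}$$

$$|\hat y-y^*|\le M|y-y^*|^\theta/c^\theta. \tag{12}$$

(c) Suppose that $x^*$ is a strict local minimizer and $Y\subset R^m$ is bounded. Then $c^*$ can be chosen so that, for $c\ge c^*$ and $y\in Y$, every minimizer of $L_c(\cdot,y)$ over $|x-x^*|\le\epsilon$ is an interior point, and hence satisfies (8).

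Under the hypotheses of Ref. 1, we have $r=2$, $s=3$, and $Q=0$, so that (12) reduces to (4). For data of class $4$, the same estimate persists up to quartic growth, whatever the nullity of the reduced Hessian. The method does not need to know $r$ or $s$.

For a strict local minimizer, convergence from an arbitrary $y_0$ follows. Take for $Y$ the closed ball centered at $y^*$ with radius $|y_0-y^*|$. For large $c^*$, (10) gives $|\hat y-y^*|\le|y-y^*|/2$ on $Y$. Thus, if $c_k\ge c^*$ and the points $x_k$ are chosen as in (a), the multipliers converge to $y^*$. The convergence is Q-superlinear, and under (5) it has Q-order at least $\theta$, even if $c_k$ is constant.

The next result shows that no other update can guarantee a higher order. Let $n=2$, $m=1$, $x=(u,z)$, and $h(x)=u$. Let $f$ be strictly convex on a closed disc $D$ centered at the origin, and let $x_k$ be the minimizer of $L_{c_k}(\cdot,y_k)$ over $D$. A *local multiplier rule* is any deterministic rule that selects $y_k$ and $c_k\ge1$ from the points $x_0,\ldots,x_{k-1}$ and the germs of $f$ at these points. Such a rule may have unlimited memory and may use derivatives of every order that exist there.

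**Proposition 1.2.** Let $3<s\le4$ and $r\ge s$. There are a disc $D$ and positive scalars $b_0$, $\kappa$, depending only on $r$ and $s$, with the following property. For every local multiplier rule, there is a strictly convex function $f$ of class $s$ on $D$, with $f(0,z)=|z|^r$, such that

$$|y_k-y^*|\ge b_k\quad\text{for all }k,\qquad\text{where } b_{k+1}=\kappa\, b_k^\theta/c_k^\theta. \tag{13}$$

These problems satisfy Assumption 1.1 and (5) with $x^*=0$, and the recursion in (13) matches (12) in both the error and the penalty parameter. If $c_k$ is bounded or grows at most geometrically, then $\log(1/b_k)=O(\theta^k)$, so even the R-order is at most $\theta$. Since (6) is continuous in $s$, the order cannot be improved for $s=3$ and $r>3$ either.

Finally, the truncation is needed even when $B$ is positive definite at every iterate.

**Proposition 1.3.** Let $h(u,z)=u$, and consider the update (3) with exact minimization. Each of the following occurs for a function $f$ with $f(0,z)=z^4$ whose Hessian is positive definite in a punctured neighborhood of the origin.

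(a) The function $f$ is a quartic polynomial, and for every fixed $c>0$ the local order of convergence is exactly $5/3$.

(b) The function $f$ is infinitely differentiable, and for every positive integer $c$ there are points $y_0\ne y^*$, arbitrarily close to $y^*$, from which the convergence is exactly linear.

On both problems, (7) converges quadratically for large $c$, by Proposition 1.1.

The three propositions are proved in Sections 2–4. As in Ref. 1, the estimates count multiplier updates. They do not bound the work spent on the minimizations, which are themselves degenerate here.

## 2. Proof of Proposition 1.1

We use the following relations, which also underlie Lemma 2.1 of Ref. 1. With $\tilde y=y+(c-b)h(x)$,

$$\nabla L_c(x,y)=\nabla L_b(x,\tilde y),\qquad \nabla^2L_c(x,y)=\nabla^2L_b(x,\tilde y)+(c-b)\nabla h(x)\nabla h(x)'. \tag{14}$$

Put $N^*=\nabla h(x^*)$ and $A=\nabla^2L_{\underline c}(x^*,y^*)$. For $\bar c\ge\underline c+1$, the matrix

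$$H^*=\nabla^2L_{\bar c}(x^*,y^*)=A+(\bar c-\underline c)N^*N^{*\prime}$$

has null space $K=\ker A\cap\ker N^{*\prime}$. Since $A$ is positive semidefinite and $Z'AZ$ is the reduced Hessian, $A-\tau I$ is positive definite on $K^\perp\cap\ker N^{*\prime}$. By Finsler's lemma (see Ref. 8), a quadratic form that is positive definite on the null space of a positive semidefinite form becomes positive definite when a large multiple of the latter is added. Applying this in $K^\perp$, we fix $\bar c$ so that all nonzero eigenvalues of $H^*$ exceed $\tau$. Let $Q^*$ be the orthogonal projector onto $K$, and let $P^*=I-Q^*$.

Define

$$F(x)=L_{\bar c}(x,y^*)-f(x^*).$$

By (14) and Assumption 1.1, there are a ball $U$ centered at $x^*$ and a scalar $\eta>0$ such that

$$\nabla^2F(x)+\sum_iw_i\nabla^2h_i(x)\succeq\nabla h(x)\nabla h(x)',\qquad x\in U,\quad |w|\le\eta. \tag{15}$$

We may assume that $L_{\underline c}(\cdot,y^*)$ is convex on $U$. It is then minimized at $x^*$, so that

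$$F(x)\ge\tfrac12|h(x)|^2,\qquad x\in U. \tag{16}$$

Thus $F$ is convex and nonnegative, and near $x^*$ its zero set is $S$.

From now on, $C$ and the constants implied by $O(\cdot)$ depend only on the problem, $\delta$, and $\tau$.

The central estimate is (18) below. It comes from applying Glaeser's inequality for nonnegative functions (Ref. 9) to the linearization error of $F$. Related consequences of convexity for third derivatives are used by Nesterov (Ref. 10) and by Davis and Drusvyatskiy (Ref. 11).

**Lemma 2.1.** Let $x$ and $\bar x\in S$ be sufficiently close to $x^*$. Put $d=x-\bar x$ and $E=d'\nabla F(x)$. Then, for both $\xi=x$ and $\xi=\bar x$,

$$|\nabla F(x)|^2\le CF(x),\qquad F(x)\le E, \tag{17}$$

$$|\nabla F(x)-\nabla^2F(\xi)d|\le C|d|^{(s-2)/2}E^{1/2}, \tag{18}$$

$$|h(x)-\nabla h(\xi)'d|\le CE. \tag{19}$$

In addition,

$$\nabla^2F(\bar x)Q^*=0,\qquad \nabla h(\bar x)'Q^*=0. \tag{20}$$

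**Proof.** Let $G$ be nonnegative on $|v|\le t_0$, with a $\Lambda$-Lipschitz gradient and $G(0)\le\Lambda t_0^2$. A step of length $t\le t_0$ against the gradient gives

$$|\nabla G(0)|\le G(0)/t+\Lambda t/2.$$

Taking $t=[G(0)/\Lambda]^{1/2}$, or letting $t\to0$ if $G(0)=0$, we get Glaeser's inequality in the form

$$|\nabla G(0)|\le\tfrac32[\Lambda G(0)]^{1/2}.$$

We use it with $t_0$ equal to half the radius of $U$. The choice $G(v)=F(x+v)$ gives the first part of (17). The second part follows from convexity.

For (18), let $\xi+q$ be the other endpoint of the segment $[\bar x,x]$, so that $q=\pm d$. Put

$$G(v)=F(\xi+q+v)-F(\xi+v)-q'\nabla F(\xi+v).$$

This function is nonnegative by convexity, and

$$\nabla G(v)=\int_0^1[\nabla^2F(\xi+v+tq)-\nabla^2F(\xi+v)]\,q\,dt.$$

The matrix in brackets is Lipschitz in $v$ with constant $C|d|^{s-3}$. This is immediate for $s=3$, and follows by differentiation for $s>3$. Hence we may take $\Lambda=C|d|^{s-2}$. Since $G(0)=O(|d|^2)$ and $s\le4$, the condition $G(0)\le\Lambda t_0^2$ holds once $C$ is large enough.

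Now $G(0)$ equals $F(x)$ if $\xi=\bar x$, and $E-F(x)$ if $\xi=x$. In both cases $G(0)\le E$, and $|\nabla G(0)|$ is the left side of (18). This proves (18).

By (15), we have $|d'\nabla^2h_i\,d|\le\eta^{-1}d'\nabla^2F\,d$ throughout $U$. Since

$$\int_0^1d'\nabla^2F(\bar x+td)\,d\;dt=E,$$

Taylor's formula with integral remainder gives (19).

Finally, let $v\in K$ and $x_t=(1-t)x^*+t\bar x$, where $0\le t<1$. Then $F(x_t)=0$, and convexity gives

$$0\le F(x_t+(1-t)\gamma v)\le(1-t)F(x^*+\gamma v)=o(\gamma^2)\qquad\text{as }\gamma\to0.$$

Hence $v'\nabla^2F(x_t)v=0$. Letting $t\to1$ and using (15) with $w=0$, we obtain (20). □

Now let $c\ge2\bar c$ and $|x-x^*|\le\epsilon$, and let (8) hold. Let $\bar x$ be a point of $S$ nearest to $x$, and put

$$u=h(x),\qquad w=y-y^*+(c-\bar c)u,\qquad W=\nabla^2F(x)+\sum_iw_i\nabla^2h_i(x).$$

By (14),

$$a=\nabla F(x)+Nw,\qquad B=W+(c-\bar c)NN'. \tag{21}$$

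The vectors $u$, $a$, and $\nabla F(x)$ are $O(\epsilon)$. Since $N^*$ has full rank, it follows that $w=O(\epsilon)$ and $W=H^*+O(\epsilon)$.

**Lemma 2.2.** If $\epsilon$ is sufficiently small, then $P$ and $P^*$ have the same rank, and $N'B^\#N$ is positive definite. Furthermore, for all $v\in R^n$ and $\lambda\in R^m$,

$$|Pv|\le C(|Wv|+|N'v|), \tag{22}$$

$$|v|+|\lambda|\le C\left(|P(H_1v+N\lambda)|+|N_1'v|+|Q_1v|\right), \tag{23}$$

where $(H_1,N_1,Q_1)$ is either $(W,N,Q)$ or $(\nabla^2F(\bar x),\nabla h(\bar x),Q^*)$.

**Proof.** We have $|B^\#|\le1/\tau$ and

$$P=B^\#W+(c-\bar c)B^\#NN'.$$

Multiplying on the right by $N(N'N)^{-1}$ shows that $|(c-\bar c)B^\#N|\le C$. Applying the same identity to $v$ then gives (22).

For $v\in K$, the right side of (22) is $O(\epsilon)|v|$, so $|PQ^*|=O(\epsilon)$. In particular, $Q$ is one-to-one on $K$, and $\operatorname{rank}P\le\operatorname{rank}P^*$. The reverse inequality holds because $B\succeq W\succeq H^*-C\epsilon I$ and the nonzero eigenvalues of $H^*$ exceed $\tau$. For orthogonal projectors of equal rank, $|P-P^*|=|PQ^*|$, both being the sine of the largest principal angle. Hence $P=P^*+O(\epsilon)$.

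It follows that, for either triple, the linear map of $(v,\lambda)$ appearing on the right of (23) is within $O(\epsilon)$ of the fixed map

$$(v,\lambda)\mapsto(H^*v+N^*\lambda,\ N^{*\prime}v,\ Q^*v).$$

This map is one-to-one. Indeed, if the image is zero, then $v'H^*v=0$, so $v\in K\cap K^\perp$. Thus $v=0$, and then $\lambda=0$. This proves (23).

Taking $v=0$ in (23) shows that $PN$ has rank $m$. Hence $N'B^\#N$ is positive definite. □

We first prove (9). By (8) and (22), every $v\in R^n$ satisfies

$$|v'a|\le|Pv||a|+|v||Qa|\le C|u|(|Wv|+|N'v|)+\delta|v||u|^2. \tag{24}$$

Put $d=x-\bar x$ and $E_0=d'\nabla F(x)$. From (8), (21), and Lemma 2.1,

$$|w|\le C(E_0^{1/2}+|u|),\qquad |Wd|\le C(E_0^{1/2}+|w|),\qquad |N'd|\le|u|+CE_0.$$

Since $E_0=d'a-w'N'd$, these bounds and (24) give

$$E_0\le C|u|(E_0^{1/2}+|u|)+C(|u|+|w|)E_0.$$

For small $\epsilon$, the last term is at most $E_0/2$. Therefore $E_0\le C|u|^2$, and

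$$F(x)\le C|u|^2,\qquad |\nabla F(x)|+|w|\le C|u|. \tag{25}$$

The definition of $w$ now gives $(c-\bar c-C)|u|\le|y-y^*|$, so $|u|\le2e$ if $c^*$ is large. Since $y+cu-y^*=w+\bar cu$, we have (9). Also $F(x)\le Ce^2$, and the last assertion of (a) follows by compactness.

We turn to (10). Let

$$p=-B^\#[a+N(\hat y-y)].$$

From (7) and (21), we obtain

$$P[Wp+N(\hat y-y^*)+\nabla F(x)]=0,\qquad N'p=-u,\qquad Qp=0. \tag{26}$$

By (23) for the first triple and by (25), we have $|p|\le C|u|$. Put $\hat x=x+p$. Since $W=\nabla^2F(x)+O(|u|)$, Taylor's formula gives

$$\nabla F(\hat x)=\nabla F(x)+Wp+O(|u|^2),\qquad h(\hat x)=O(|u|^2). \tag{27}$$

The point $\hat x$ need not be any closer to $S$ than $x$ is. We shall see that $\nabla F(\hat x)$ is nevertheless small. Put

$$\hat d=\hat x-\bar x,\qquad E=\hat d'\nabla F(\hat x),\qquad \rho=|d|+|u|,\qquad T=|u|^2+\rho^{(s-2)/2}E^{1/2}.$$

We may assume that $\rho\le1$. We have $|\hat d|\le C\rho$ and $E\le C\rho^2$, so that $E\le C\rho E^{1/2}\le CT$.

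Apply Lemma 2.1 to the pair $\hat x,\bar x$ with $\xi=\bar x$. For $v=P^*\hat d$, relations (18)–(20) and (27) give

$$\nabla^2F(\bar x)v=\nabla F(\hat x)+O(T),\qquad \nabla h(\bar x)'v=O(T),\qquad Q^*v=0.$$

By (26) and (27),

$$P[\nabla F(\hat x)+N(\hat y-y^*)]=O(|u|^2).$$

Hence (23) for the second triple yields $|v|+|\hat y-y^*|\le CT$, and therefore

$$|\nabla F(\hat x)|+|\hat y-y^*|\le CT. \tag{28}$$

It remains to bound $E$. Apply (18) and (19) to the same pair, now with $\xi=\hat x$. Together with (27) and (28), they give

$$|\nabla^2F(\hat x)\hat d|+|\nabla h(\hat x)'\hat d|\le CT.$$

The matrices $W$ and $N$ differ from $\nabla^2F(\hat x)$ and $\nabla h(\hat x)$ by $O(|u|)$. Thus

$$|W\hat d|+|N'\hat d|\le C(T+\rho|u|).$$

On the other hand, by (21) and (27),

$$E=\hat d'a-w'N'\hat d+p'W\hat d+O(\rho|u|^2).$$

Using (24), the bound $|w|+|p|\le C|u|$, and $s\ge3$, we get

$$E\le C|u|(T+\rho|u|)\le C\rho|u|^2+C\rho^{1/2}|u|E^{1/2}.$$

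Consequently,

$$E\le C\rho|u|^2. \tag{29}$$

Substitution in (28) gives

$$|\hat y-y^*|\le C\left(|u|^2+\rho^{(s-1)/2}|u|\right). \tag{30}$$

Since $(s-1)/2\ge1$ and $|u|\le\min\{1,2e\}$, this proves (10).

Now let (5) hold. By the rank assumption and (16), for every $\xi$ near $x^*$ there is a feasible point $\tilde\xi$ with

$$|\tilde\xi-\xi|\le C|h(\xi)|\le CF(\xi)^{1/2}.$$

By (17) and Taylor's formula, $f(\tilde\xi)-f(x^*)=F(\tilde\xi)\le CF(\xi)$. Since $r\ge2$, it follows from (5) that $\operatorname{dist}(\xi,S)^r\le CF(\xi)$. Taking $\xi=\hat x$ and using (17) and (29), we obtain

$$\operatorname{dist}(\hat x,S)^r\le C\rho|u|^2.$$

We also have $\rho\le\operatorname{dist}(\hat x,S)+C|u|$. So either $\rho\le2C|u|$, or $\rho\le2\operatorname{dist}(\hat x,S)$, in which case $\rho^{r-1}=O(|u|^2)$. In both cases,

$$\rho\le C\left(|u|+|u|^{2/(r-1)}\right). \tag{31}$$

This gives (11). Together with (30), it gives $|\hat y-y^*|\le C|u|^\theta$, and hence (12).

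For (c), let $x$ minimize $L_c(\cdot,y)$ over $|x-x^*|\le\epsilon$. Comparison with $x^*$ gives

$$F(x)\le|y-y^*||h(x)|-\tfrac14c|h(x)|^2\le|y-y^*|^2/c.$$

If $x^*$ is a strict local minimizer, then $F$ has a positive minimum on the sphere $|x-x^*|=\epsilon$. Hence $x$ is an interior point for all $y\in Y$ and all large $c$. □

**Remark 2.1.** Under (5), knowledge of $\mu$ can be dispensed with. Suppose that $u\ne0$ and $|a|\le\delta|u|^2$, so that (8) holds for every threshold. By (20) and (25), we have $|Wv|+|N'v|\le C\rho|v|$ for $v\in K$. The projection of $K$ onto $\ker N'$ is therefore a subspace of the same dimension on which $v'Bv\le C\rho|v|^2$. Hence the discarded eigenvalues are at most $C\rho$, while the others exceed the fixed number $\tau$. By (31), the threshold $1/\log(1/|h(x)|)$ produces the same $\hat y$ once $e$ is small.

## 3. Proof of Proposition 1.2

We construct a family of functions in which $y^*$ can be shifted by a change of $f$ that is invisible at all points visited so far. We then choose a member of the family by an adversary argument in the manner of Nemirovsky and Yudin (Ref. 12). In this section, constants depend only on $r$ and $s$.

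Put

$$\nu=s-2,\qquad \ell=(r+s-2)/2,\qquad \omega=(\nu-1)^{1/2}/5.$$

Then $1<\nu\le2$, $\ell+1\ge s$, and $\theta=2\ell/(r-1)$. For $x=(u,z)$, define

$$\phi(x)=\omega z+|x|^\nu,\qquad f_0(x)=u^2[1+\phi(x)]+|x|^r.$$

Let the radius $\rho_0\le1$ of $D$ be so small that $|\phi|\le1/4$ and $\nu|x|^{\nu-1}\le\omega/2$ on $D$. For $x\in D$ with $x\ne0$, we then have

$$4|\nabla\phi|^2\le(\nu-1)/2,\qquad \nabla^2\phi\succeq(\nu-1)|x|^{s-4}I,\qquad |x|^{s-4}\ge1.$$

The second derivative of $u^2(1+\phi)$ in the direction $v=(v_1,v_2)$ is

$$2(1+\phi)v_1^2+4uv_1\nabla\phi'v+u^2v'\nabla^2\phi\,v.$$

The middle term is at most $v_1^2+4u^2|\nabla\phi|^2|v|^2$ in absolute value. It follows that

$$v'\nabla^2f_0(x)v\ge\tfrac12(\nu-1)\Gamma(x,v), \tag{32}$$

where

$$\Gamma(x,v)=v_1^2+\left(u^2|x|^{s-4}+|x|^{r-2}\right)|v|^2.$$

Fix an infinitely differentiable function $\psi$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Our family consists of the finite and infinite sums

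$$f(x)=f_0(x)+\sum_{j\ge0}\beta_j\rho_j^\ell\,u\,\psi(x/\rho_j),\qquad \beta_j=\pm\beta,\quad 0<\rho_{j+1}\le\rho_j/4, \tag{33}$$

where $\beta\in(0,1]$ will be fixed shortly. All of them satisfy $f(0,z)=|z|^r$.

We first check smoothness. Write $f=f_0-y^*u+G$, where

$$y^*=-\sum_j\beta_j\rho_j^\ell,\qquad G(x)=\sum_j\beta_j\rho_j^\ell\,u\,[\psi(x/\rho_j)-1].$$

Only the terms with $\rho_j\le2|x|$ contribute to $G$ and its derivatives at $x$. Furthermore, the $j$th term is locally linear, and independent of $z$, outside the annulus $\rho_j/2\le|x|\le\rho_j$. These annuli are disjoint. Hence, for $x\ne0$,

$$|\nabla^iG(x)|\le C|x|^{\ell+1-i}\quad(0\le i\le4),\qquad |G_z(x)|\le C|u||x|^{\ell-1}, \tag{34}$$

where the subscripts $u$ and $z$ denote partial derivatives.

Thus $f$ is the sum of a polynomial and a function whose $i$th derivatives are $O(|x|^{s-i})$ for $0\le i\le4$. Such a function is of class $s$. To compare its third derivatives at two points, use the bound for $i=4$ if their distance is less than half the larger of their norms, and the bound for $i=3$ otherwise. We also see that $y^*$ is the multiplier at the origin.

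Next we check convexity. On the $j$th annulus, the second derivative of the sum in (33) in the direction $v$ is bounded in absolute value by

$$C\beta\left(|x|^{\ell-1}|v_1||v|+|x|^{\ell-2}|u||v|^2\right).$$

This is at most $C\beta\,\Gamma(x,v)$, because $2\ell-2\ge r-2$ and

$$\left(|x|^{\ell-2}u\right)^2=|x|^{r-2}\cdot u^2|x|^{s-4}.$$

By (32), we can fix $\beta$ so small that every member of the family has a positive definite Hessian for $x\ne0$. Every member is then strictly convex on $D$.

We claim that, if $c\ge1$ and the minimizer $x$ of $L_c(\cdot,y)$ is interior to $D$, then

$$|y-y^*|\le C_1c\,|x|^{(r-1)/2}, \tag{35}$$

with one constant $C_1$ for the whole family. Indeed, the equation $f_z=0$ and (34) give

$$\tfrac12\omega u^2\le r|x|^{r-1}+C|u||x|^{\ell-1}.$$

Since $\ell-1\ge(r-1)/2$, it follows that $|u|\le C|x|^{(r-1)/2}$. The equation $f_u+y+cu=0$, together with $f_u=-y^*+O(|u|+|x|^\ell)$, now gives (35).

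Let a local multiplier rule be given. Suppose that $\rho_0,\ldots,\rho_k$ and $\beta_0,\ldots,\beta_{k-1}$ have been chosen, and let $f_k$ be the function (33) with the terms $j<k$. Suppose also that the rule, applied to $f_k$, produces points $x_0,\ldots,x_{k-1}$ of norm at least $2\rho_k$. For $k=0$ this requirement is empty.

Every continuation of the sum agrees with $f_k$ for $|x|\ge\rho_k$. Since a local minimizer of a strictly convex function is its only minimizer, induction on the steps shows that every continuation produces the same points $x_0,\ldots,x_{k-1}$ and the same germs. It therefore produces the same $y_k$ and $c_k$.

The two choices of $\beta_k$ give functions $f_{k+1}$ whose multipliers differ by $2\beta\rho_k^\ell$. Choose the sign so that the multiplier $y_{k+1}^*$ of $f_{k+1}$ satisfies

$$|y_k-y_{k+1}^*|\ge\beta\rho_k^\ell.$$

Let $x_k$ be the corresponding minimizer for $f_{k+1}$. By (35), either $|x_k|=\rho_0$ or

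$$|x_k|\ge\left[\beta\rho_k^\ell/(C_1c_k)\right]^{2/(r-1)}.$$

Set

$$\rho_{k+1}=\gamma\,(\rho_k^\ell/c_k)^{2/(r-1)},\qquad \gamma=\min\left\{\tfrac14,\ \tfrac12(\beta/C_1)^{2/(r-1)}\right\}. \tag{36}$$

Then $\rho_{k+1}\le\rho_k^\theta/4\le\rho_k/4$ and $|x_k|\ge2\rho_{k+1}$, so the construction continues.

Let $f$ be the resulting infinite sum. Its multiplier satisfies

$$|y^*-y_{k+1}^*|\le\beta\sum_{j>k}\rho_j^\ell\le\beta\rho_k^\ell/3.$$

Hence $|y_k-y^*|\ge b_k$, where $b_k=\beta\rho_k^\ell/2$. By (36), the recursion in (13) holds with $\kappa=\gamma^\ell(\beta/2)^{1-\theta}$. □

## 4. Proof of Proposition 1.3 and Further Examples

In this section, $h(u,z)=u$, $x^*=0$, $y^*=0$, and $c$ is fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $x\to0$. With exact minimization, we have $f_z=0$ and $y=-f_u-cu$, and (3) becomes

$$y^+=-f_u+uf_{uu}-uf_{uz}^2/f_{zz}. \tag{37}$$

For part (a), take

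$$f=u^2(1+z+2z^2)+z^4.$$

Polynomials of this kind were used by Kiselman (Ref. 13) to show that partial minimization of a convex function can destroy smoothness. We have $f_{uu}=2+o(1)$, and the determinant of the Hessian is $[4+o(1)]u^2+[24+o(1)]z^2$. So the Hessian is positive definite in a punctured neighborhood of the origin.

For small $y\ne0$, the minimizer satisfies

$$y=-[c+2+o(1)]u,\qquad z^3=-[\tfrac14+o(1)]u^2.$$

The first two terms of (37) cancel, and

$$|y^+|=\frac{4|u|^3(1+4z)^2}{4u^2+12z^2}=\left[\frac{4^{2/3}}{3}+o(1)\right]|u|^{5/3}.$$

This proves (a).

For part (b), put

$$\zeta(u)=\exp(-1/u^2),\qquad \chi(u)=\frac{u^3\zeta(u)}{2\pi}\sin\frac{\pi}{u^2},$$

with $\zeta(0)=\chi(0)=0$, and take

$$f=u^2+z^4+\chi(u)z+\zeta(u)^2z^2.$$

This function is infinitely differentiable, and

$$\frac{d\chi}{du}=\zeta(u)\left[\frac{2+3u^2}{2\pi}\sin\frac{\pi}{u^2}-\cos\frac{\pi}{u^2}\right].$$

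Near the origin, we therefore have

$$f_{uu}=2+o(1),\qquad |f_{uz}|\le\tfrac32\zeta,\qquad f_{zz}=12z^2+2\zeta^2.$$

So the Hessian is again positive definite in a punctured neighborhood.

If $1/u^2$ is a large integer, then at the point $(u,0)$,

$$f_z=0,\qquad f_u=2u,\qquad f_{uu}=2,\qquad f_{uz}^2/f_{zz}=\tfrac12.$$

This point is the minimizer for $y=-(c+2)u$, and (37) gives

$$y^+=y/(2c+4).$$

When $c$ is an integer, $u^+=u/(2c+4)$ again has the property that $1/(u^+)^2$ is an integer, and $y^+=-(c+2)u^+$. Hence $y_k=y_0/(2c+4)^k$ for all $k$. □

We close with three remarks on the hypotheses of Proposition 1.1. In each of them, $\nabla^2f(0)=\operatorname{diag}(2,0)$ and $0<\tau<c+2$. Near the origin, the retained eigenvector of $B$ is proportional to $(1,t)$, where $t=O(|f_{uz}|)$, and its eigenvalue is $c+f_{uu}+tf_{uz}$. Substitution in (7) gives

$$\hat y=-f_u+uf_{uu}+O\left(|u|f_{uz}^2+|f_{uz}f_z|\right). \tag{38}$$

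**Remark 4.1.** Smoothness beyond class $4$ does not improve (12). For even $r\ge4$, let

$$f=u^2(1+z+2z^2)+z^r+\beta uz^{r/2+1}.$$

Near the origin, the Hessian form of the first two terms is at least a positive multiple of $v_1^2+(u^2+z^{r-2})v_2^2$. The Hessian form of the last term is at most $C\beta$ times this quantity in absolute value. So $f$ is locally convex for small $\beta>0$.

At an exact minimizer, $|z|^{r-1}=[1/r+o(1)]u^2$ and $y=-[c+2+o(1)]u$. By (38),

$$\hat y=-\beta z^{r/2+1}+O(|u|^3).$$

The order of (7) on this polynomial is therefore exactly $(r+2)/(r-1)$.

**Remark 4.2.** The second test in (8) cannot be omitted. In the preceding example, let $r=4$ and $\delta>0$, and take $u=8z^3/\delta$ and $y=-f_u-cu$. For small $z\neq0$,

$$|a|=[4+o(1)]|z|^3\le\delta|u|,$$

so the first test holds. However, $y=O(|z|^3)$, while (38) gives $\hat y=-[\beta+o(1)]z^3$. Thus $|\hat y|/|y|$ does not tend to zero.

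**Remark 4.3.** The convexity requirement in Assumption 1.1 cannot be omitted either. The function $f=z^4+(u+z^2)^2$ has quartic growth on the feasible set and satisfies the rest of that assumption. The points with $u=-2z^2$ minimize $L_c(\cdot,y)$ for $y=-(c+1)u$. At these points, (38) gives $\hat y=u+O(u^2)$, so again $|\hat y|/|y|$ does not tend to zero.
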